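# On the Local Convergence of the Gauss–Newton Method for Most Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gauss–Newton method for $m$ equations in $n$ unknowns, near a stationary point with full-rank Jacobian, under the radius and center–Lipschitz conditions with averages $L$ and $L_0$. Let $c$ be the norm of the residual, $b$ the norm of the pseudoinverse of the Jacobian, and $\kappa=b^2cL_0(0+)$. The known convergence balls shrink to a point as the residual grows. We show that, if $\kappa<1$ and $m/n$ is large enough, the method converges from any given interior point of the optimal *zero-residual* ball, except for a set of residual directions of measure exponentially small in $m-n$. We also obtain error estimates for most directions and every $\kappa>0$. For fixed $n\ge3$ and $m\to\infty$ their exponent is exact. In that regime, if $\kappa>1$, the best accuracy guaranteed for most directions is $\exp\big(-(1+o(1))(m-n)/(2n\kappa^2)\big)$.

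**AMS (MOS) Subject Classification Codes:** 65F20, 65G99, 65H10, 49M15

**Key Words:** Gauss–Newton method, convergence ball, radius and center–Lipschitz conditions, nonzero residual, concentration of measure.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, $m>n$, be continuously differentiable. We consider the approximation of a solution $x^\star$ of

$$F'(x)^TF(x)=0,\tag{1.1}$$

the stationarity equation of the least squares problem

$$\min_x \tfrac12\|F(x)\|^2,\tag{1.2}$$

by the Gauss–Newton method

$$x_{k+1}=x_k-\big(F'(x_k)^TF'(x_k)\big)^{-1}F'(x_k)^TF(x_k)\qquad(k\ge0).\tag{1.3}$$

Li, Zhang and Jin [8] found a convergence ball for (1.3) under Wang's Lipschitz conditions with $L$ average [12]. Argyros and Hilout [2, Theorem 6] enlarged it by adding a center–Lipschitz condition with its own average $L_0$. Majorant versions appear in [6] and [1]. Put $b=\|F'(x^\star)^+\|$, $c=\|F(x^\star)\|$ and $\kappa=b^2cL_0(0+)$. For constant averages the radius in [2] is

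$$\frac{2(1-\sqrt2\,\kappa)}{b(2L_0+L)}.\tag{1.4}$$

The factor $\sqrt2$ is not essential, as the argument of Dennis and Schnabel [5, Theorem 10.2.1] shows. The decay of the radius with $\kappa$ is essential: for $L=L_0$ constant, every radius valid for all residuals tends to zero as $\kappa\to1$ (Example 2).

However, (1.1) only requires $F(x^\star)$ to lie in a subspace of dimension $m-n$, and its direction there does not enter the hypotheses. We keep the hypotheses of [2] and ask what holds for *most* directions. Our analysis has the following advantages.

1. **A ball that does not depend on the residual.** If $\kappa<1$, the method converges from any given point of the open zero-residual ball, once $m/n$ is large enough, for all but an exponentially small set of directions (Theorem 7). This ball is optimal when $L$ is finite and the ball is smaller than the domain of the hypotheses (Example 1). For all directions without exception we obtain a ball containing that of [2].
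2. **Finer error estimates.** For $\kappa<1$, large $m/n$ and most directions, the worst-case error $\kappa^k$ is multiplied by $e^{-(m-n)/(2n)}$ from step $(m-n)/n$ on, to leading order in the exponent. For $\kappa\ge1$, where [2] gives nothing, the error still falls to $e^{-(m-n)/(2n\kappa^2)}$, in the same sense (Theorem 9).
3. **Exactness.** For fixed $n\ge3$ and $m\to\infty$, these exponents cannot be improved, and for $\kappa>1$ convergence can fail for most directions (Theorem 10).

The exceptional set may depend on the starting point.

The closest earlier work in this direction is statistical. Jennrich [7] and Osborne [9] showed that the method behaves well on large noisy data sets. They treat smooth models with a fixed number of parameters, and apply laws of large numbers to the second derivatives. Cortild and Cartis [3] study another kind of randomness, a random quadratic added to the objective.

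The hypotheses of [2] control $F'$ only along rays from $x^\star$. Under them the residual term need not be uniformly small near $x^\star$, even for most directions (Remark 11). We use instead that each step of (1.3) depends on only $n$ new linear functionals of the residual. The conditioning argument that exploits this is standard in query complexity; see for instance [11, Section 3.1.2]. Our lower bound stores past observations in small displacements of the iterate, a device that also occurs in learning theory [10].

## 2. Preliminaries

Vector norms are Euclidean and matrix norms are spectral. We write $U(x^\star,r)$ for the closed ball, $s(x)=\|x-x^\star\|$ and $x_\tau=x^\star+\tau(x-x^\star)$. As in [2], $L_0\le L$ are positive non-decreasing functions on $[0,r_0]$.

**Definition 1.** $F'$ satisfies the radius Lipschitz condition with $L$ average if

$$\|F'(x)-F'(x_\tau)\|\le\int_{\tau s(x)}^{s(x)}L(t)\,dt\qquad(x\in U(x^\star,r_0),\ 0\le\tau\le1).\tag{2.1}$$

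**Definition 2.** $F'$ satisfies the center–Lipschitz condition with $L_0$ average if

$$\|F'(x)-F'(x^\star)\|\le\omega(s(x))\quad(x\in U(x^\star,r_0)),\qquad\text{where }\ \omega(s)=\int_0^sL_0(t)\,dt.\tag{2.2}$$

We allow $L\equiv\infty$, in which case only (2.2) is assumed. Our standing hypothesis is:

**(C)** $F$ is continuously differentiable on $U(x^\star,r_0)$, the point $x^\star$ solves (1.1), $A=F'(x^\star)$ has rank $n$, and (2.1), (2.2) hold.

Set $d=m-n$, $\nu=d/n$ and $\mathcal N=\ker A^T$. Let $S$ be the sphere of radius $c$ in $\mathcal N$, with uniform probability measure $\mu$. For $w\in S$ define

$$F_w(x)=F(x)-F(x^\star)+w.$$

Each $F_w$ satisfies (C) with the same $x^\star,b,c,L,L_0$, and $F$ itself is one of the $F_w$. From now on $\{x_k\}$ is generated by (1.3) applied to $F_w$, with $x_0$ independent of $w$.

For $0<s\le r_0$ with $b\omega(s)<1$, and for $\gamma\ge0$, put

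$$\rho(s)=\int_0^s\min\Big\{\int_t^sL(u)\,du,\ \omega(s)+\omega(t)\Big\}\,dt,$$

$$q(s,\gamma)=\frac{b\rho(s)}{s(1-b\omega(s))}+\frac{b^2\gamma\,\omega(s)}{s(1-b^2\omega(s)^2)}.\tag{2.3}$$

Let $r(\gamma)$ be the supremum of those $s$ for which $q(s,\gamma)<1$, with $\sup\emptyset=0$. We call $r(0)$ the zero-residual radius.

**Lemma 3.** *The function $q$ is continuous and increasing in each variable, and $q(0+,\gamma)=b^2\gamma L_0(0+)$. In particular $r(0)>0$, and $r(c)>0$ if and only if $\kappa<1$.*

*Proof.* We have $\omega(s)/s=\int_0^1L_0(su)\,du$ and

$$\frac{\rho(s)}{s^2}=\int_0^1\min\Big\{\int_\tau^1L(su)\,du,\ \int_0^1L_0(su)\,du+\int_0^\tau L_0(su)\,du\Big\}\,d\tau .$$

Both are positive, bounded, continuous and non-decreasing in $s$. The assertions follow from (2.3). □

We set $q(0,\gamma)=q(0+,\gamma)$. Below, $P_V$ is the orthogonal projection onto a subspace $V$.

**Lemma 4.** *Assume (C). Let $s=s(x)\le r_0$ and $b\omega(s)<1$. Let $V\subseteq\mathcal N$ be a subspace containing the range of $P_{\mathcal N}F'(x)$. Then $F'(x)$ has rank $n$, and the Gauss–Newton successor $x_+$ of $x$ for $F_w$ satisfies*

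$$s(x_+)\le q(s,\|P_Vw\|)\,s.$$

*Proof.* Let $B=F'(x)$ and $\omega=\omega(s)$. Since $\|Bz\|\ge(1/b-\omega)\|z\|$ for all $z$, the matrix $B$ has rank $n$ and $\|B^+\|\le b/(1-b\omega)$. Moreover,

$$x_+-x^\star=B^+R-B^+w,\qquad R=\int_0^1\big(F'(x)-F'(x_\tau)\big)(x-x^\star)\,d\tau.$$

Estimating the integrand by (2.1), or twice by (2.2), gives $\|R\|\le\rho(s)$.

Put $y=P_Vw$, $\gamma=\|y\|$ and $z=B^+w$. The vector $w-y$ lies in $\mathcal N$ and is orthogonal to $V$, so it is orthogonal to the range of $B$. Hence $Bz$ is the orthogonal projection of $y$ onto that range, and $\|Bz-y/2\|=\gamma/2$. As $Az\perp y$,

$$\frac{\|z\|^2}{b^2}+\frac{\gamma^2}4\le\Big\|Az-\frac y2\Big\|^2\le\Big(\frac\gamma2+\omega\|z\|\Big)^2.$$

Thus $\|z\|\le b^2\gamma\omega/(1-b^2\omega^2)$. Adding the two estimates proves the lemma. □

**Lemma 5.** [4, Lemma 2.2] *Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, let $1\le j<d$, and let $X=(\xi_1^2+\dots+\xi_j^2)^{1/2}$. The probability that $X^2\ge\beta j/d$ (if $\beta>1$), and the probability that $X^2\le\beta j/d$ (if $0<\beta<1$), are at most $\exp\big(\tfrac j2(1-\beta+\log\beta)\big)$.*

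Taking $\beta=(1\pm t/\sqrt j)^2$ and using $\log(1+u)\le u$, we obtain for $t\ge0$

$$\Pr\big(X\sqrt d>\sqrt j+t\big)\le e^{-t^2/2},\qquad \Pr\big(X\sqrt d<\sqrt j-t\big)\le e^{-t^2/2}.\tag{2.4}$$

**Lemma 6.** *Assume (C) with $c>0$, and fix $x_0$. There are Borel functions $c_1\le c_2\le\dots\le c$ of $w\in S$ with the following properties.*

*(i) If $x_{k-1}$ is defined and $s(x_{k-1})<r(0)$, then $x_k$ is defined and*

$$s(x_k)\le q\big(s(x_{k-1}),c_k\big)\,s(x_{k-1}).\tag{2.5}$$

*(ii) For all $k\ge1$ and $t\ge0$,*

$$\mu\big\{c_k>c(\sqrt{kn}+t)/\sqrt d\big\}\le e^{-t^2/2}.\tag{2.6}$$

*Proof.* We construct an orthonormal basis $e_1,\dots,e_d$ of $\mathcal N$, depending on $w$, in groups of $n$ vectors. Write $\xi_j=\langle w,e_j\rangle$.

Suppose that $(k-1)n<d$, that $e_1,\dots,e_{(k-1)n}$ have been chosen, and that these vectors and $x_{k-1}$ are Borel functions of $\xi_1,\dots,\xi_{(k-1)n}$. This holds for $k=1$. Apply the Gram–Schmidt process, discarding dependent vectors, to the following list: the vectors already chosen, the columns of $P_{\mathcal N}F'(x_{k-1})$, and a fixed basis of $\mathcal N$. The columns are omitted if $x_{k-1}$ is undefined or lies outside $U(x^\star,r_0)$. Keep the first $\min\{kn,d\}$ vectors, and let $V_k$ be their span. Once the basis is complete, put $V_k=\mathcal N$.

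With $B=F'(x_{k-1})$ we have $B^Tw=B^TP_{V_k}w$. So $x_k$, when defined, equals

$$x_{k-1}-B^+\big(F(x_{k-1})-F(x^\star)+P_{V_k}w\big).$$

This is a function of the coordinates of $w$ in $V_k$, and the construction continues. Put $c_k=\|P_{V_k}w\|$. Then (i) follows from Lemma 4.

Each $e_j$ is a function of $\xi_1,\dots,\xi_{j-1}$. If a uniform point of a sphere is conditioned on one coordinate, its remaining part is uniform on a sphere in the orthogonal hyperplane. By induction on $j$, conditionally on $\xi_1,\dots,\xi_j$, the vector $w-\sum_{i\le j}\xi_ie_i$ is therefore uniform on the sphere of radius $(c^2-\sum_{i\le j}\xi_i^2)^{1/2}$ in the orthogonal complement of $e_1,\dots,e_j$. The successive conditional laws of the $\xi_j$ are thus the same as for a fixed basis, so $(\xi_1,\dots,\xi_d)/c$ is uniform on the unit sphere.

Now (2.6) follows from (2.4) if $kn<d$. If $kn\ge d$, the event in (2.6) is empty. □

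## 3. Local convergence analysis of method (1.3)

We begin with the convergence ball.

**Theorem 7.** *Assume (C). Let $0<s_0<r(0)$ and fix $x_0\in U(x^\star,s_0)$.*

*(a) If $s_0<r(c)$, then for every $w\in S$ the sequence $\{x_k\}$ is well defined, remains in $U(x^\star,s_0)$ and converges to $x^\star$, with*

$$s(x_{k+1})\le q(s(x_k),c)\,s(x_k)\le q(s_0,c)^{k+1}s_0 .$$

*(b) Let $c>0$. Choose $\gamma>0$ with $q(s_0,\gamma)<1$, and an integer $K\ge1$ with $Knc^2\le\gamma^2d$. Define $t_0=s_0$ and $t_{k+1}=q(t_k,\gamma)t_k$. Then for all $w$ outside a set $Z\subseteq S$ with*

$$\mu(Z)\le\exp\Big(-\tfrac12\big(\gamma\sqrt d/c-\sqrt{Kn}\big)^2\Big),\tag{3.1}$$

*the iterates $x_1,\dots,x_K$ are well defined and*

$$s(x_k)\le t_k\le q(s_0,\gamma)^ks_0\qquad(0\le k\le K).\tag{3.2}$$

*If also $t_K<r(c)$, then for these $w$ the whole sequence is well defined, remains in $U(x^\star,s_0)$ and converges to $x^\star$.*

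*(c) Let $0<\kappa<1$. There is $N$, depending only on $b,c,L,L_0,r_0,s_0$, such that the following holds whenever $d\ge Nn$. For all $w$ outside a set of measure at most $e^{-d/N}$, the sequence $\{x_k\}$ is well defined, remains in $U(x^\star,s_0)$ and converges to $x^\star$.*

*Proof.* (a) Apply Lemma 4 with $V=\mathcal N$, and use Lemma 3 and induction.

(b) A suitable $\gamma$ exists because $q(s_0,0)<1$. By Lemma 3, $\{t_k\}$ decreases and satisfies the second inequality in (3.2). Let $Z=\{w:c_K>\gamma\}$. Estimate (3.1) is (2.6) with $t=\gamma\sqrt d/c-\sqrt{Kn}$.

If $w\notin Z$, then $c_k\le\gamma$ for all $k\le K$. So (2.5) and Lemma 3 give, by induction,

$$s(x_k)\le q(t_{k-1},\gamma)\,t_{k-1}=t_k .$$

If $t_K<r(c)$, part (a) applies with starting point $x_K$ and radius $t_K$.

(c) Fix $\gamma$ as in (b). Since $r(c)>0$, we can fix $K\ge1$ with $q(s_0,\gamma)^Ks_0<r(c)$. Neither number depends on $m$ or $n$. If $d\ge4Knc^2/\gamma^2$, then (3.1) gives $\mu(Z)\le\exp(-\gamma^2d/(8c^2))$. Take $N=\max\{4K,8\}\,c^2/\gamma^2$. □

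**Remark 8.** The radius in [2, Theorem 6] is the first positive solution of

$$\frac{b\int_0^sL(t)\,t\,dt+\sqrt2\,b^2c\,\omega(s)}{s(1-b\omega(s))}=1 .$$

Since $\rho(s)\le\int_0^sL(t)\,t\,dt$, the left side is at least $q(s,c)$, and it is strictly larger if $c>0$. So part (a) gives a ball at least as large, and a ratio at least as small, as that theorem. Since $\rho(s)\le\int_0^s(2s-t)L_0(t)\,dt$, the same holds for [2, Theorem 8]. Part (a) is an elementary refinement, and we do not claim that $r(c)$ is optimal for $c>0$. The main gain is in (b) and (c), where $r(c)$ is replaced by $r(0)$.

By Fubini's theorem and Markov's inequality, (c) also has the following form. For all $w$ outside a set of measure $e^{-d/(2N)}$, the method converges from all points of $U(x^\star,s_0)$ except a fraction $e^{-d/(2N)}$ of its volume.

We turn to the error estimates. Put $\theta(t)=\min\{1,\sqrt t\}$ and

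$$J(u)=\int_0^u\log^+\frac1{\kappa\,\theta(t)}\,dt .$$

Explicitly,

$$J(u)=\begin{cases}\dfrac u2\log\dfrac e{\kappa^2u},&0\le u\le\min\{1,\kappa^{-2}\},\\[2mm] \dfrac12+u\log\dfrac1\kappa,&\kappa\le1,\ u\ge1,\\[2mm] \dfrac1{2\kappa^2},&\kappa\ge1,\ u\ge\kappa^{-2}.\end{cases}\tag{3.3}$$

**Theorem 9.** *Assume (C) with $c>0$. Let $0<s_0<r(0)$, $x_0\in U(x^\star,s_0)$ and $0<\varepsilon<1$. There is $N$, depending only on $b,c,L,L_0,r_0,s_0,\varepsilon$, such that the following holds whenever $\nu\ge N$. For all $w$ outside a set of measure at most $e^{-d/N}$, the iterate $x_k$ is defined, lies in $U(x^\star,s_0)$ and satisfies*

$$\|x_k-x^\star\|\le\exp\big(-\nu J(k/\nu)+\varepsilon(\nu+k)\big),\tag{3.4}$$

*for all $k\ge0$ if $\kappa<1$, and for $0\le k\le(1-\varepsilon)\nu/\kappa^2$ if $\kappa\ge1$.*

*Proof.* For $\eta>0$ put $g(t)=\kappa(\theta(t)+2\eta)$. Choose $\eta\le\varepsilon/4$ so small that $q(s_0,2c\eta)<1$, and that $g(k/\nu)\le1$ in the stated range of $k$. The latter holds if $\kappa(1+2\eta)\le1$ when $\kappa<1$, and if $\sqrt{1-\varepsilon}+2\kappa\eta\le1$ when $\kappa\ge1$.

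Apply (2.6) with $t=\eta\sqrt d$ for each $k<\nu$, and use $c_k\le c$ for $k\ge\nu$. Outside a set of measure at most $\nu e^{-\eta^2d/2}$, we get

$$c_k\le c\,\big(\theta(k/\nu)+\eta\big)\qquad\text{for all }k\ge1.\tag{3.5}$$

Since $N\le\nu\le d$, this measure is at most $e^{-d/N}$ for large $N$.

As $s\to0$, $q(s,ca)\to\kappa a$ uniformly for $a\in[0,1]$. Choose $s_1\in(0,s_0]$ with $q(s_1,ca)\le\kappa(a+\eta)$ for these $a$. Then choose $k_1$ with $q(s_0,2c\eta)^{k_1}s_0\le s_1$, and take $N\ge k_1/\eta^2$.

For $k\le k_1$, (3.5) gives $c_k\le2c\eta$. Hence, by (2.5), the errors do not increase up to step $k_1$, and $s(x_{k_1})\le s_1$. For $k>k_1$ in the stated range, induction with (2.5) and (3.5) gives

$$s(x_k)\le g(k/\nu)\,s(x_{k-1})\le s_1.$$

On that range, $-\log g$ is non-negative, non-increasing and at most $M=\log(1/(2\kappa\eta))$. Comparing the sum with an integral, we obtain

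$$\log s(x_k)\le\log s_0+(k_1+1)M+\nu\int_0^{k/\nu}\log g(t)\,dt.$$

Finally, $\log g\le\log(\kappa\theta)+2\eta/\theta$ and $\int_0^udt/\theta(t)\le1+u$. So the last term is at most $-\nu J(k/\nu)+2\eta(\nu+k)$. This proves (3.4), provided $N$ also satisfies $\log s_0+(k_1+1)M\le\varepsilon N/2$. □

The next result shows that the exponent $J$ is exact.

**Theorem 10.** *Fix $n\ge3$, the numbers $b,c,r_0>0$, the functions $L_0\le L$, a point $x_0$ with $0<s(x_0)\le r_0$, and $0<\varepsilon<1$. For every sufficiently large $m$ there is $F$ satisfying (C) with these data and with the following properties. The point $x^\star$ is the unique minimizer of $\|F_w\|$ for every $w\in S$. For all $w$ outside a set of measure at most $\varepsilon$, the sequence $\{x_k\}$ is well defined in $U(x^\star,s(x_0))$ and*

$$\|x_k-x^\star\|\ge\exp\big(-\nu J(k/\nu)-\varepsilon(\nu+k)\big)\qquad(k\ge0).\tag{3.6}$$

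*If $\kappa>1$, then for the same $w$*

$$\inf_k\|x_k-x^\star\|\ge\exp\Big(-\frac\nu{2\kappa^2}-\varepsilon\nu\Big).\tag{3.7}$$

*Proof.* The idea is to make the position of $x_k$ record the coordinates of $w$ observed so far. The Jacobian at that position is then aligned with the recorded part of $w$, and it also observes $n$ further coordinates.

**Step 1: normalization.** It suffices to satisfy (2.1) and (2.2) on all of $\mathbb R^n$ with both averages equal to the constant $\ell=L_0(0+)$. The scaling $F(x)=(b^2\ell)^{-1}\tilde F(b\ell(x-x^\star))$ reduces the problem to $x^\star=0$, $b=\ell=1$, $c=\kappa$. It changes the logarithm of the error only by a constant. We take

$$F_w(x)=\big(x,\ w+\varphi(x)\big),\qquad\varphi:\mathbb R^n\to\mathbb R^d,\quad w\in\mathbb R^d,\quad\|w\|=\kappa.$$

Call $\varphi$ *admissible* if it is $C^1$, is smooth away from $0$, has $\varphi(0)=0$ and $\varphi'(0)=0$, and satisfies

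$$\sup_{t>0,\ \|y\|=1}\|\partial_t\varphi'(ty)\|<1,\qquad\sup_{x\ne0}\frac{\|\varphi(x)\|}{\|x\|^2}<\frac1{2\kappa}.$$

The first bound gives (2.1) and (2.2). The second gives $\|F_w(x)\|^2\ge\kappa^2+\|x\|^2-2\kappa\|\varphi(x)\|>\kappa^2$ for $x\ne0$. Admissibility is preserved by finite sums of functions supported in cones that meet only at $0$. It is also preserved by smooth $C^2$-small perturbations supported in a fixed compact set not containing $0$.

Suppose that at a point $x$ we have $\varphi'(x)=E$ and $\varphi(x)=Ex$. Then $x_+=-(I+E^TE)^{-1}E^Tw$. Let $E=huv^T+\eta Q$, where $u,v$ are unit vectors, $Qv=0$, $Q$ is isometric on $v^\perp$, and $Q^Tu=0$. In this case

$$x_+=-\frac{h\langle u,w\rangle}{1+h^2}\,v-\frac\eta{1+\eta^2}\,Q^Tw.\tag{3.8}$$

**Step 2: a building block.** Fix $\lambda\in(0,1)$ with $5\log(1/\lambda)\le\varepsilon/4$, and with $\lambda^5\kappa>1$ if $\kappa>1$. Fix a smooth, concave, non-decreasing function $e$ on $[0,\infty)$ with $e(0)=0$, $e'(0)<1$, and $e=\lambda$ on $[t_1,\infty)$ for some $t_1<1$. By concavity, $\lambda\min\{t,1\}\le e(t)\le\lambda$.

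For a unit vector $a$, let $C(a,\alpha)$ be the closed double cone of half-angle $\alpha$ about the line $\mathbb Ra$. Given a small $\alpha$, there are $\alpha'\in(0,\alpha/2)$ and a smooth function $\chi$ with values in $[0,1]$ such that

- $\chi=1$ on $[0,2\alpha']$ and $\chi=0$ on a neighborhood of $[\alpha,\pi/2]$;
- $\vartheta|\chi'(\vartheta)|\le\alpha$ for all $\vartheta$.

This is possible because $\int_0 d\vartheta/\vartheta$ diverges. For $\sigma>0$, a unit vector $v\perp a$ and a unit vector $u\in\mathbb R^d$, define the *block* $[a,v,u,\sigma]$ by

$$\varphi(ty)=\sigma t\,e(t/\sigma)\,\psi(y)\,u,\qquad\psi(y)=\langle y,v\rangle\chi(\vartheta)\qquad(t\ge0,\ \|y\|=1),$$

where $\vartheta$ is the angle between $y$ and $\mathbb Ra$. Since $|\langle y,v\rangle|\le\vartheta$, we have $|\psi|\le\alpha$, and the spherical gradient satisfies $\|\nabla\psi\|\le1+\alpha$. With $\tau=t/\sigma$,

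$$\varphi'(ty)=\sigma u\big[(e(\tau)+\tau e'(\tau))\psi y+e(\tau)\nabla\psi\big]^T,$$

$$\partial_t\varphi'(ty)=u\big[(2e'(\tau)+\tau e''(\tau))\psi y+e'(\tau)\nabla\psi\big]^T.$$

Also $\|\varphi(x)\|\le\alpha\|x\|^2$. Hence the block is admissible for all $\alpha\le\alpha_0$, where $\alpha_0$ depends only on $e$ and $\kappa$. It is supported in $C(a,\alpha)$ and has two further properties.

- **(B1)** On a neighborhood of $\{x\in C(a,\alpha'):\|x\|\ge\sigma\}$, we have $\varphi(x)=\lambda\sigma\,uv^Tx$.
- **(B2)** At each $x\in\mathbb Ra$, we have $\varphi(x)=\varphi'(x)x=0$ and $\varphi'(x)=huv^T$, with $\lambda\min\{\|x\|,\sigma\}\le h\le\lambda\sigma$.

**Step 3: the parameters.** Let $K=\lfloor\nu\rfloor-1$. Let $f_1,\dots,f_d$ be the standard basis of $\mathbb R^d$, and $P_j$ the projection onto the first $jn$ coordinates. Let $W$ be the compact set of all $w\in S$ with

$$|w_1|,\ |w_{n+1}|\ge\kappa/d,\qquad\|P_jw\|\ge\lambda\kappa\sqrt{j/\nu}\quad(\sqrt d\le j<K).$$

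A coordinate of $w/\kappa$ has density $O(\sqrt d)$. Together with (2.4), this gives $\mu(W)\ge1-\varepsilon/2$ for large $d$. Put

$$\delta_k=\frac1d\ \ (k<\sqrt d+1),\qquad\delta_k=\lambda\sqrt{\frac{k-1}\nu}\ \ (\sqrt d+1\le k\le K),\qquad\delta_k=\delta_K\ \ (k>K).$$

For large $d$ we have $\delta_k\ge1/d$ for all $k$. On $W$ we have $\|P_{k-1}w\|\ge\kappa\delta_k$ for $2\le k\le K$.

Choose $\sigma_0>0$, independent of $d$, with $(1+\sigma_0^2)^{-1}\ge\lambda$ and $\sigma_0\le\|x_0\|\min\{1,1/(2\kappa)\}$. Set

$$\sigma_{k+1}=\sigma_k\min\{1,\lambda^3\kappa\delta_k\}.$$

We shall arrange that $\|x_k\|\ge\sigma_k$ for all $k$.

Fix $\beta\in(0,\pi/2)$ with $\cos\beta-d\sin\beta>\lambda$. We use unit vectors of the form

$$u_0=f_1,\qquad u_1=f_{n+1},\qquad u_j=p_j\cos\beta+f_{jn+1}\sin\beta\quad(2\le j\le K),\tag{3.9}$$

where $p_j$ is a unit vector in the range of $P_{j-1}$. With them we associate the linear maps

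$$Y_j(w)=\big(\langle u_j,w\rangle,\ w_{jn+2},\dots,w_{jn+n}\big)\in\mathbb R^n.$$

The coordinate $w_{jn+1}$ can be recovered from $\langle u_j,w\rangle$ and the earlier coordinates, with coefficients at most $1/\sin\beta$. So there is $\Gamma$, depending only on $\beta$ and $K$, with the following property: if $\operatorname{diam}Y_j(W')\le\zeta$ for all $j\le k-2$, then $\operatorname{diam}P_{k-1}W'\le\Gamma\zeta$. Fix $\zeta>0$ with

$$\cos\beta-d\sin\beta-d\,\Gamma\zeta/\kappa\ge\lambda.$$

Let $W'\subseteq W$ be a nonempty set satisfying these diameter bounds, with $2\le k\le K$. Pick $\tilde w\in W'$ and take $p_k=P_{k-1}\tilde w/\|P_{k-1}\tilde w\|$. For $w\in W'$ we then have $\langle u_k,w\rangle\ge\kappa\delta_k\cos\beta-\Gamma\zeta-\kappa\sin\beta$. As $\delta_k\ge1/d$, it follows that

$$|\langle u_k,w\rangle|\ge\lambda\kappa\delta_k\qquad(w\in W').\tag{3.10}$$

For $k=0,1$, (3.10) holds by the definition of $W$.

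**Step 4: construction of $\varphi$.** We start from $\varphi=0$ and fill, one at a time, finitely many cones that meet only at $0$. The $i$-th cone chosen has half-angle at most $\min\{\alpha_0,2^{-i}\}$. The cones chosen at any stage therefore cover a length at most $4<2\pi$ of any great circle. Since $n\ge3$, for every unit vector $a$ there is a unit vector $v\perp a$ outside all of them.

A *node of level $k$* consists of a nonempty compact set $W'\subseteq W$, a cone $C(a,\alpha)$ not yet filled, and vectors $u_0,\dots,u_{k-1}$ of the form (3.9), subject to two conditions.

- **(N1)** For $w\in W'$, the iterates $x_0,\dots,x_{k-1}$ lie in the interiors of filled cones, $x_k\in C(a,\alpha')$, and $\|x_k\|\ge\sigma_k$.
- **(N2)** $\operatorname{diam}Y_j(W')\le\zeta$ for $j\le k-2$. If $k\ge1$, then $x_k=TY_{k-1}(w)$ on $W'$ for some invertible matrix $T$.

Filled cones are never altered, so later changes of $\varphi$ preserve these conditions. At level $0$ there is a single node, with $W'=W$ and $a=x_0/\|x_0\|$.

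Consider a node of level $k<K$. Choose $u_k$ satisfying (3.10), and a unit vector $v\perp a$ outside all cones chosen so far. Add the block $[a,v,u_k,\sigma_k]$ to $\varphi$, and write $h=\lambda\sigma_k$.

If $k=0$, put $W_1=W'$. If $k\ge1$, partition $Y_{k-1}(W')$ into finitely many Borel sets of diameter at most $\zeta$, and use inner regularity of the image measure. This gives nonempty compact sets $W_i\subseteq W'$ whose images $Y_{k-1}(W_i)$ are disjoint and have diameter at most $\zeta$, and whose total measure is at least $(1-\varepsilon/(2K))\mu(W')$.

By (N2), the sets $X_i=\{x_k(w):w\in W_i\}$ are compact and pairwise disjoint. By (N1) and (B1), they lie in an open subset of $C(a,\alpha)\setminus\{0\}$ on which $\varphi(x)=hu_kv^Tx$. Choose smooth functions $\chi_i$ with disjoint compact supports in this open set, with $\chi_i=1$ near $X_i$. Add to $\varphi$ the function

$$\sum_i\chi_i(x)\,(E_i-hu_kv^T)x,\qquad E_i=hu_kv_i^T+\eta Q_i.$$

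Here $v_i$ is a unit vector, and $Q_i$ vanishes on $v_i$ and maps $v_i^\perp$ isometrically onto the span of $f_{kn+2},\dots,f_{kn+n}$. In particular $Q_i^Tu_k=0$.

The result is admissible whenever all $\|v_i-v\|$ and $\eta$ are below some positive threshold. Subject to this, we make the remaining choices in the following order:

1. vectors $v_i$ spanning distinct lines, outside all cones chosen so far;
2. new cones $C(v_i,\alpha_i)$, meeting each other and the earlier cones only at $0$;
3. a number $\eta\in(0,\sigma_0]$ with $\eta\kappa\le\sigma_{k+1}\tan\alpha_i'$ for all $i$.

The cone $C(a,\alpha)$ is now filled. For $w\in W_i$, the iterate $x_{k+1}$ is given by (3.8) with $E=E_i$. By (3.10), its component along $v_i$ has length at least $\lambda^3\kappa\delta_k\sigma_k\ge\sigma_{k+1}$. Its orthogonal component has length at most $\eta\kappa$. So $x_{k+1}\in C(v_i,\alpha_i')$ and $\|x_{k+1}\|\ge\sigma_{k+1}$. Formula (3.8) also expresses $x_{k+1}$ as an invertible linear function of $Y_k(w)$. Thus $W_i$, $C(v_i,\alpha_i)$ and $u_0,\dots,u_k$ form a node of level $k+1$.

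Processing the nodes level by level, we reach finitely many nodes of level $K$. Their sets are disjoint and have total measure at least $1-\varepsilon$.

For each node of level $K$, choose $u_K$ and $v$ as before, and one new cone about $v$. Add the two blocks $[a,v,u_K,\sigma_K]$ and $[v,a,u_K,\sigma_K]$. By (B1), (B2) and (3.8) with $\eta=0$, the iterates $x_{K+1},x_{K+2},\dots$ lie alternately on the lines $\mathbb Rv$ and $\mathbb Ra$, and

$$\|x_{k+1}\|\ge\lambda^3\kappa\delta_K\min\{\|x_k\|,\sigma_K\}\qquad(k\ge K).$$

This completes the definition of an admissible $\varphi$. On a set of measure at least $1-\varepsilon$ we have $\|x_k\|\ge\sigma_k$ for all $k$. By (3.8) we also have $\|x_k\|\le2\kappa\sigma_0\le\|x_0\|$ for $k\ge1$.

**Step 5: the estimate.** For large $d$ and $k\ge\sqrt d+1$ we have $\delta_k\ge\lambda^2\theta(k/\nu)$, and therefore

$$\sigma_{k+1}/\sigma_k\ge\min\{1,\lambda^5\kappa\theta(k/\nu)\}\ge\lambda^5\min\{1,\kappa\theta(k/\nu)\}.$$

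The steps with $k<\sqrt d+1$ change $\log\sigma_k$ by $O(\sqrt d\log d)$, which is $o(\nu)$ because $n$ is fixed. The integrand of $J$ is non-increasing. Hence, uniformly in $k$,

$$\log\sigma_k\ge-\nu J(k/\nu)-\varepsilon k/4-o(\nu).$$

This gives (3.6) for large $d$. If $\kappa>1$, then $\lambda^3\kappa\delta_K\ge\lambda^5\kappa>1$, so $\sigma_k=\sigma_K$ for $k\ge K$. Since $K\le\nu$ and $J\le1/(2\kappa^2)$, (3.7) follows. □

**Remark 11.** For $n\ge3$, Theorem 10 shows that the assumption $\kappa<1$ in Theorem 7(c) cannot be relaxed to any $\kappa>1$, however large $m/n$ is. We leave open the question of convergence when $\kappa=1$, and the exactness of $J$ when $n\le2$.

The construction also shows why the iterates must be followed individually. By (B2) and (3.10), for most $w$ there is a line through $x^\star$ along which, near $x^\star$,

$$\|(F'(x)-F'(x^\star))^Tw\|\ge\lambda^4c\,L_0(0+)\,s(x).$$

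This is almost the largest value that (2.2) allows. So a uniform bound on the residual term, as used in [5], need not improve for most $w$.

## 4. Applications

Consider the Kantorovich-type case, in which $L$ and $L_0$ are constants. Then $\omega(s)=L_0s$ and $\rho(s)=\bar Ls^2/2$, where

$$\bar L=\frac{L_0(3L-L_0)}{L+L_0}\le\min\{L,3L_0\}.$$

Consequently, if $r_0$ is large enough,

$$q(s,\gamma)=\frac{b\bar Ls}{2(1-bL_0s)}+\frac{b^2L_0\gamma}{1-b^2L_0^2s^2},\qquad r(0)=\frac{2(L+L_0)}{bL_0(5L+L_0)}.\tag{4.1}$$

The radius $r(0)$ is at least the value of (1.4) at $\kappa=0$. By Theorem 7(c), it applies to most residuals for every $\kappa<1$, once $m/n$ is large enough.

Our first example shows that $r(0)$ cannot be enlarged, also for non-constant averages. It adapts the two-cycle construction used for a single average in [12] and [6].

**Example 1.** Let $L$ be finite and $r=r(0)<r_0$. Since $q(s,0)\to\infty$ as $b\omega(s)\to1$, we have $b\omega(r)<1$ and $q(r,0)=1$. Define

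$$E(t)=\min\Big\{\omega(t),\ \int_t^rL(u)\,du-\omega(r)\Big\}\quad(0\le t\le r),\qquad E(t)=-\omega(r)\quad(t>r).$$

Because $L_0\le L$, we have $|E(t)|\le\omega(t)$, and $|E(t)-E(t')|\le\int_{t'}^tL(u)\,du$ for $t'\le t$. For $x=(y_1,\dots,y_n)$ and $w\in\mathbb R^d$ with $\|w\|=c$, put

$$H(y)=\frac yb+\int_0^yE(|t|)\,dt,\qquad F_w(x)=\big(H(y_1),\ y_2/b,\dots,y_n/b,\ w\big).$$

As $L$ is non-decreasing, (C) holds at the minimizer $x^\star=0$. For every $w$, method (1.3) acts on $y_1$ as Newton's method for $H$, and

$$r-\frac{H(r)}{H'(r)}=-\frac{b\rho(r)}{1-b\omega(r)}=-r.$$

Since $H$ is odd, the iteration started at $(r,0,\dots,0)$ cycles for every $w\in S$.

The next example shows that the exceptional set in Theorem 7(c) is necessary.

**Example 2.** Let $b=L=L_0=1$ and $0<c=\kappa<1$. Let $s_\kappa\in(0,2/3)$ solve

$$(1-s^2)(1-9s^2/4)=\kappa^2.$$

Write $s=s_\kappa$, $D=1+3s^2/2$, $\alpha=5s/(2D)$ and $\beta=\kappa/D$. The equation for $s$ says that $\alpha^2+\beta^2=1$. Hence

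$$F(x)=\big(x-\tfrac12\alpha x|x|,\ \kappa+\tfrac12\beta x^2\big)\qquad(x\in\mathbb R)$$

satisfies (C) at the minimizer $x^\star=0$. For $x_0=s$,

$$x_1+s=\frac{s\,(D-\frac52\alpha s-\beta\kappa)}{1-2\alpha s+s^2}=0.$$

The iteration map is odd, so the sequence cycles. Appending linear and zero components gives the same cycle for all $m>n\ge1$.

No convergence radius valid for all residuals can therefore exceed $s_\kappa$, and $s_\kappa\to0$ as $\kappa\to1$. The radius $r(0)=2/3$ exceeds every such radius by a factor that is unbounded as $\kappa\to1$.

**Example 3.** Let $b=L=L_0=1$ and $r_0=1$. By (4.1), $r(c)=(\sqrt{25-24\kappa}-1)/6$. The radii compare as follows.

**Comparison table**

| $\kappa$ | Radius in [2], [6], [8] | $r(c)$, all residuals | Upper limit $s_\kappa$, all residuals | $r(0)$, most residuals, large $m/n$ |
|---|---|---|---|---|
| 0.5 | 0.195 | 0.434 | 0.537 | 0.667 |
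| 0.7 | 0.007 | 0.311 | 0.423 | 0.667 |
| 0.9 | none | 0.141 | 0.247 | 0.667 |
| 0.99 | none | 0.019 | 0.078 | 0.667 |

For a concrete instance, take $\kappa=0.99$, $n=10$, $m=2010$, $s_0=0.5$ and $\gamma=0.3$. Then $q(s_0,\gamma)=0.9$, and $t_1,\dots,t_6$ are approximately

$$0.450,\quad0.353,\quad0.218,\quad0.099,\quad0.035,\quad0.011.$$

Since $t_6<r(c)$, Theorem 7(b) applies with $K=6$. For every $F$ satisfying (C) with these data, and any given $x_0\in U(x^\star,0.5)$, the method converges for all residual directions outside a set of measure less than $10^{-7}$. By Example 2, no theorem covering all directions can give a radius as large as $0.079$.
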